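# A Near-Optimal Algorithm For Generalized Linear Bandit In Linear Time And Memory: Online Stochastic Gradient Descent and Bouncy Particle Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized linear bandit with IID arm sets in dimension $d$. The SGD-TS algorithm of Ding, Hsieh and Sharpnack (2021) has time and memory costs linear in $d$, but it needs diverse contexts, and its regret bound over $T$ rounds is at best $\tilde O(d^{5/2}\sqrt T)$. For link functions with a Lipschitz derivative, we remove all diversity assumptions and obtain regret $\tilde O(\sigma_* d\sqrt T)$, plus a term polylogarithmic in $T$. Here $\sigma_*^2$ is the reward variance level at the optimal arm. The leading term does not depend on the worst-case slope of the link, and it is optimal up to logarithms even for diverse contexts. Our algorithm, SGD-BPS, stores $O(d)$ numbers. Each round takes $O(d)$ operations and nine linear maximizations over the arm set, which may be infinite.

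## 1 INTRODUCTION

In a generalized linear bandit (GLB), a player repeatedly receives a set of feature vectors in $\mathbb R^d$, pulls one of them, $x$, and observes a reward with mean $\mu(x^\top\theta^*)$. The link $\mu$ is known and the parameter $\theta^*$ is not. The main example is the logistic model for clicks. For general arm sets the optimal regret has order $\sigma_* d\sqrt T$, where for the logistic model $\sigma_*^2$ is the average slope of $\mu$ at the optimal arm (Abeille et al., 2021).

The algorithms known to attain this rate keep a $d\times d$ matrix. They use it both to decide where to explore and to turn rewards into an estimate. Ding et al. (2021) dispensed with the matrix by combining stochastic gradient descent (SGD) with an isotropic form of Thompson Sampling (TS). Their main theorem assumes that the arms chosen by every greedy policy have a second moment matrix with smallest eigenvalue at least $\lambda_f>0$. This fails, for instance, for every fixed finite arm set when $d\ge2$. Even in the most favorable case $\lambda_f\asymp1/d$, their bound is $\tilde O(d^{5/2}\sqrt T)$.

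In this work we attain the optimal leading term at the computational cost of SGD-TS, with no eigenvalue assumption. There are three ingredients.

1. We perturb the current estimate by a vector $\xi$ whose density $\propto e^{-U}$ is built from the arm sets. The pulled arm, suitably weighted, is a stochastic gradient of $U$ up to a known regularizer. The identity $\mathbb E[\xi\nabla U(\xi)^\top]=I_d$ then replaces matrix inversion.
2. We sample $\xi$ with a bouncy particle sampler (BPS) that sees one arm set per step. Randomizing the scale of the perturbation lets us bound the gradient noise by $\nabla^2U$. As a result, the mixing time is linear, rather than quadratic, in the width of the target.
3. The potential $U$ contains a steep barrier, which triggers occasional probing rounds. SGD handles the nonlinearity of $\mu$ on those rounds. On almost all other rounds only the slope at the optimal arm matters.

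The result has limits. We assume that $\mu'$ is Lipschitz, which Ding et al. do not. The lower-order term is a large polynomial, so the contribution is theoretical. The rate is optimal when the number of arms is unrestricted, but not when it is small.

**Notations:** $\|x\|$ is the Euclidean norm, $\|x\|_A=\sqrt{x^\top Ax}$, and $a_+=\max\{a,0\}$. The letters $c,C$ denote positive universal constants that may change between lines, and $a\lesssim b$ means $a\le Cb$. The notation $\tilde O$ hides logarithmic factors.

## 2 RELATED WORK

Filippi et al. (2010) introduced the GLB, and Jun et al. (2017) made the cost per round independent of $T$ by using online Newton steps. Their regret bounds grow with the inverse of the smallest slope of $\mu$. For logistic rewards, Faury et al. (2020) removed this factor from the leading term, and Abeille et al. (2021) identified the rate $\sigma_*d\sqrt T$. Zhang et al. (2025) attain this rate for self-concordant links in one pass with $O(d^2)$ memory. These results allow adversarial arm sets, while ours does not. For few arms, $\tilde O(\sqrt{dT})$ regret is possible with matrix-based methods (Li et al., 2017; Bae and Lee, 2026).

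Randomized algorithms access the arms through linear maximization. TS has regret $\tilde O(d^{3/2}\sqrt T)$ and stores a matrix (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017). Xu et al. (2022) run Langevin dynamics on the stored data instead. Gopalan (2027) attains the rate $d\sqrt T$ with one maximization per round, for linear rewards.

Among methods with cost linear in $d$, the closest is SGD-TS. Han et al. (2021) analyze greedy SGD under a diversity condition, and Shen et al. (2026) use SGD in a linear model with dependent data. Without diversity, SquareCB with gradient descent has regret $O(\sqrt K\,T^{3/4})$ for $K$ arms (Foster and Rakhlin, 2020). We know of no published GLB algorithm with $O(d)$ memory and $\sqrt T$ regret for arbitrary IID arm sets.

We borrow several ideas. Multiplying a reward by a perturbation is classical (Flaxman et al., 2005). Stein's identity is used in single index bandits with a known context density (Kang et al., 2025; Dey et al., 2026), whereas we apply it to a density of our own design. Our probing rounds play the role of the warm-up rounds of Faury et al. (2022). BPS, including its exactness under stochastic gradients, comes from Peters and de With (2012) and Bouchard-Côté et al. (2018). Lu and Wang (2022) proved its accelerated convergence with exact gradients. Our mixing proof uses the modified $L^2$ method of Dolbeault et al. (2015); sharp and discrete-time versions appear in Fan et al. (2026) and Chen et al. (2026). The optimal power of $d$ relies on a theorem of Bizeul and Klartag (2025).

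## 3 PROBLEM SETTING

At each round $t\le T$, where $T\ge2$, the player receives a nonempty compact subset $\mathcal A_t$ of the unit ball. It is drawn from a fixed unknown distribution, independently of the past. The player accesses it through a measurable *oracle* that, given $\theta$, returns a maximizer of $x^\top\theta$ over $\mathcal A_t$. With $K$ arms, one call costs $O(Kd)$.

The player pulls $X_t\in\mathcal A_t$ and observes $Y_t=\mu(X_t^\top\theta^*)+\varepsilon_t\in[0,1]$. The noise $\varepsilon_t$ has mean zero given everything up to and including the pull. With $x_{t,*}$ a maximizer of $x^\top\theta^*$ over $\mathcal A_t$, the regret is
$$R(T)=\sum_{t=1}^T\big[\mu(x_{t,*}^\top\theta^*)-\mu(X_t^\top\theta^*)\big].$$

**Assumption 1.** The player knows $S>0$ and $\kappa\ge2$ such that $\|\theta^*\|\le S$ and, on $[-S,S]$, we have $0\le\mu\le1$, $1/\kappa\le\mu'\le\kappa$, and $\mu'$ is $\kappa$-Lipschitz.

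This implies $2S\le\kappa$. We write $\operatorname{clip}$ for the projection onto $[-S,S]$.

**Assumption 2.** The player knows $\gamma\in[0,\kappa]$ such that the conditional variance of $\varepsilon_t$ is at most $\gamma\mu'(X_t^\top\theta^*)$.

Assumption 2 is no restriction, since $\gamma=\kappa/4$ is always valid. We define
$$\sigma_*^2=\gamma\,\mathbb E\,\mu'(x_{t,*}^\top\theta^*).$$
For logistic bandit we take $\gamma=1$, and $\sigma_*^2\le1/4$ is the expected reward variance of the optimal arm.

**Remark 1.** SGD-TS is given a lower bound $c_3$ on $\mu'$ over an interval containing $[-\|\theta^*\|,\|\theta^*\|]$. This already provides a valid $S$, namely the largest one with $\mu'\ge c_3$ on $[-S,S]$. So the only condition we add is the Lipschitz continuity of $\mu'$. It is also assumed by Li et al. (2017), and it holds for the linear, logistic and probit links. We drop both eigenvalue conditions of Ding et al., as well as finiteness of the arm sets.

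## 4 PROPOSED ALGORITHM

Let $C_1$ be a sufficiently large universal constant, and let $C_2$ be sufficiently large in terms of $C_1$. Set
$$\ell=\lceil10\log T\rceil,\qquad \beta=\frac1{C_1\kappa^4d\ell^4},\qquad D=C_1\kappa\ell\sqrt d,\qquad \eta=\frac1{2\sqrt d}.$$
The algorithm runs in epochs. Each epoch has a fixed estimate $\hat\theta$, an accuracy $\delta\le16\kappa$, and parameters
$$\epsilon=\frac\delta d,\qquad \Lambda=\frac{\sqrt d\,D}{\delta},\qquad n_0=\Big\lceil\frac{C_2\kappa^{12}d^4\ell^{14}}{\delta}\Big\rceil,\qquad r(\xi)=\sqrt{\Lambda^4+\|\xi\|^2}-\Lambda^2. \tag{1}$$

**Arm selection.** With all maxima over arms taken in $\mathcal A_t$, define
$$\Delta_t(x)=\max_{x'}(x'-x)^\top\hat\theta,\qquad \omega_t=\mu'\big(\operatorname{clip}(\max_x x^\top\hat\theta)\big),$$
$$\phi_t(y)=\max_x\{|x^\top y|-\Delta_t(x)\},\qquad p_t(y)=\max_x|x^\top y|,$$
$$f_t(y)=\max\{\beta\omega_t\phi_t(y),\ p_t(y)-\beta\}. \tag{2}$$
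We have $0\le\phi_t\le p_t$ and $\beta\omega_t\le1/2$. The function $f_t$ is even, convex and 1-Lipschitz, and $f_t(0)=0$.

The routine $\mathrm{Select}_t(y)$ returns an arm $X$ and a weight $a$:

- If $p_t(y)-\beta>\beta\omega_t\phi_t(y)$, then $X$ maximizes $|x^\top y|$ and $a=\operatorname{sign}(X^\top y)$. We call this case *probing*.
- Otherwise, $X$ maximizes $x^\top\hat\theta+|x^\top y|$ and $a=\beta\omega_t\operatorname{sign}(X^\top y)$.

In both cases $aX$ is a subgradient of $f_t$ at $y$. The routine queries the oracle at $\hat\theta$, $\hat\theta\pm y$ and $\pm y$.

**Sampler.** The state is a position $\xi\in\mathbb R^d$ and a velocity $v$ on the sphere of radius $\sqrt d$. Given a force $F$ with $\|F\|\le2$, let $v^F=v-2(F^\top v)F/\|F\|^2$. One step does one of the following.

- With probability $1/2$, it *moves*. It first replaces $v$ by $v^F$ with probability $\eta(F^\top v)_+$, and then replaces $\xi$ by $\xi+\eta Ev$, where $E\sim\mathrm{Exp}(1)$.
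- With probability $1/\Lambda$, it redraws $v$ uniformly.
- Otherwise, it does nothing.

The position is multiplied by a random scale $s$ with density
$$w(s)=\frac{\min\{1,s^{-\ell}\}}{(\ell+1/\ell)\,s},\qquad s\ge e^{-\ell}. \tag{3}$$

**Epoch length.** The first $n_0$ rounds of an epoch let the sampler mix. Let $\hat\omega$ be the average of $\omega_t$ over those rounds. The next
$$n=n_0+\lceil C_2\ell^5d^2\beta^2\gamma\hat\omega/\delta^2\rceil \tag{4}$$
rounds are used for estimation.

> **Algorithm 1** (SGD-BPS). **Input:** $T,S,\kappa,\gamma$.
>
> Set $\hat\theta=0$ and $\delta=16\kappa$. Repeat the following until $T$ rounds have been played.
>
> 1. Draw $\xi_1$ uniformly from the unit ball and $v_1$ uniformly from the sphere. Set $\tilde\theta=0$, $i=0$ and $A=0\in\mathbb R^d$.
> 2. For $t=1,\dots,n_0+n$, with $n$ computed from (4) after round $n_0$:
>    - Draw $s\sim w$ and $\zeta\sim\mathcal N(0,I_d)$, and set $y_t=\epsilon(s\xi_t+\zeta)$.
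>    - Let $(X_t,a_t)=\mathrm{Select}_t(y_t)$. Pull $X_t$ and observe $Y_t$.
>    - If $t>n_0$, set $z_t=X_t^\top\tilde\theta$ if this selection was probing, and $z_t=\operatorname{clip}(X_t^\top\hat\theta)$ otherwise. Then set
>    $$Z_t=z_t+\frac{Y_t-\mu(z_t)}{\mu'(z_t)},\qquad A\gets A+\xi_t\big[a_t(Z_t-X_t^\top\hat\theta)-\nabla r(\xi_t)^\top\hat\theta\big].$$
>    - If $t>n_0$ and the selection was probing, increase $i$ by one. Replace $\tilde\theta$ by the projection of $\tilde\theta-\frac S{\sqrt i}(\mu(z_t)-Y_t)X_t$ onto the ball of radius $S$.
>    - Let $(X',a')=\mathrm{Select}_t(\epsilon(s\xi_t-\zeta))$. Obtain $(\xi_{t+1},v_{t+1})$ by one sampler step with force $F_t=\frac12(a_tX_t+a'X')+\nabla r(\xi_t)$.
> 3. Set $\hat\theta\gets\hat\theta+A/n$ and $\delta\gets\delta/2$.

## 5 MATHEMATICAL ANALYSIS

All proofs are in Section 8. In the lemmas we fix one epoch, condition on the history before it, and number its rounds from 1. Constants in the lemmas do not depend on $C_1$ or $C_2$.

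We assume $n_0\le2T$, which the proof of Theorem 1 justifies. Then
$$8d\ell\le\Lambda\le T,\qquad D\le1/\beta,\qquad D\le n_0\delta .$$
The value of $n$ affects only when the epoch stops, so for the analysis we let the epoch continue for $n_0+T$ rounds. We write $\mathbb E_t$ for expectation given everything before $\mathcal A_t$ is drawn, including $(\xi_t,v_t)$.

### 5.1 Convergence of the sampler

Let $f=\mathbb Ef_t$ and $g_t=a_tX_t$, and define
$$u(x)=\epsilon^{-1}\mathbb E\big[f(\epsilon(x+\zeta))-f(\epsilon\zeta)\big],\qquad Q(\xi)=\mathbb E\,\frac{u(s\xi)}s,\qquad U=Q+r .$$
Convex functions are differentiable almost everywhere, so
$$\mathbb E_tg_t=\nabla Q(\xi_t),\qquad \mathbb E_tF_t=\nabla U(\xi_t).$$
Let $\pi\propto e^{-U}$. This is an even log-concave density, and we denote its covariance by $\Sigma$. Let $\mathcal G=\{U\le6d\ell\}$. We measure errors in the norm
$$N(y)=\inf\{\lambda>0:f(y/\lambda)\le\delta\}+\|y\|/D .$$

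**Lemma 1.**

(a) $\mathbb E_\pi e^{U/2}\le2^d$, and the Poincaré constant of $\pi$ is at most $C\Lambda^2$.

(b) $\mathbb E_\pi N(\xi)^2\lesssim(\ell/\epsilon)^2$, and $N(\xi)\lesssim\ell^2/\epsilon$ on $\mathcal G$.

(c) If $\xi_t\in\mathcal G$, then $\mathbb E_t[g_t^\top y_t]\lesssim\ell^2\delta$ and $\|\nabla r(\xi_t)\|\lesssim\sqrt{d\ell}/\Lambda$.

(d) If $\xi_t\in\mathcal G$, then for every $x\in\mathbb R^d$,
$$\big(\mathbb E_t|F_t^\top x|\big)^2\lesssim d\ell^3\big(x^\top\nabla^2U(\xi_t)x+\|x\|^2/\Lambda^2\big).$$

Part (d) says that the random force is small in the directions in which $\pi$ is wide. This is what lets the particle keep its momentum in those directions.

The *ideal chain* is the sampler with $F_t$ replaced by $\nabla U(\xi_t)$ whenever $\xi_t\notin\mathcal G$. Let $P$ be its transition operator. Let $\nu$ be the product of $\pi$ and the uniform law of $v$.

**Lemma 2.** The law $\nu$ is invariant for $P$. There is an integer $\tau\lesssim\Lambda d\ell^4$ such that $P^\tau$ has norm at most $e^{-\ell}$ on the mean-zero functions in $L^2(\nu)$.

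### 5.2 Concentration events

**Lemma 3.** Suppose a random vector $V$ satisfies $\mathbb Ee^{\lambda x^\top V}\le2e^{\lambda^2}$ whenever $\|x\|_\Sigma=1$ and $|\lambda|\le4\sqrt{d+\ell}$. Then $N(V)\lesssim\ell^{5/2}/\epsilon$ with probability at least $1-3e^{-\ell}$.

By Borell's lemma, a norm of a log-concave vector exceeds $C\ell$ times its mean with probability at most $e^{-\ell}$. Together with Lemma 1(a), this gives $B\lesssim\ell\sqrt d$ such that
$$\mathcal G'=\mathcal G\cap\{\|\xi\|_{\Sigma^{-1}}\le B\}\qquad\text{has}\qquad\pi(\mathcal G')\ge1-2e^{-\ell}.$$

**Lemma 4.** With probability at least $1-3Te^{-\ell}$, we have $\xi_t\in\mathcal G$ for all $t\le n_0+T$.

Next, fix an integer $n\in[n_0,T]$, let $\mathcal I=\{n_0+1,\dots,n_0+n\}$, and fix a function $\rho$ with $|\rho|\le\bar\rho$ on $\mathcal G$. With probability at least $1-CTe^{-\ell}$, we have $\xi_t\in\mathcal G'$ for all $t\in\mathcal I$, and
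$$\sum_{t\in\mathcal I}\xi_t\xi_t^\top\preceq8n\Sigma,\qquad N\Big(\frac1n\sum_{t\in\mathcal I}\xi_t\rho(\xi_t)-\mathbb E_\pi[\xi\rho\mathbf 1_{\mathcal G'}]\Big)\lesssim\frac{\bar\rho\,\ell^{5/2}}\epsilon\sqrt{\frac\tau n}. \tag{5}$$

### 5.3 Regret analysis

Let $h=\hat\theta-\theta^*$. Define $\Delta_t^*,\omega_t^*,\phi_t^*,f_t^*$ as in Section 4 with $\theta^*$ in place of $\hat\theta$, and let $f^*=\mathbb Ef_t^*$. The function $f^*$ is the same in every epoch. We call $\hat\theta$ *$\delta$-accurate* if
$$f^*(16h)\le\delta\qquad\text{and}\qquad\|h\|\le D.$$

A round is *regular* if it is not probing and $p_t(h)\le2\beta$. For $t>n_0$, Taylor's theorem gives
$$Z_t=X_t^\top\theta^*+b_t+\frac{\varepsilon_t}{\mu'(z_t)},\qquad |b_t|\le\frac{\kappa^2}2(z_t-X_t^\top\theta^*)^2. \tag{6}$$
The regret, bias and variance of a round are all controlled by
$$W_t=\min\{D,\ g_t^\top y_t+f_t^*(4h)\}\ge0 .$$

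**Lemma 5.** For all $y$,
$$f_t^*(y)\le f_t(2y)+f_t^*(4h),\qquad f_t(y)\le f_t^*(2y)+f_t^*(4h). \tag{7}$$
If $\|h\|\le D$, then the following also hold.

(a) $|g_t^\top h|\le2W_t$, and $W_t\ge\beta$ in every round that is not regular.

(b) The regret of round $t$ is at most $8W_t/\beta$.

(c) If round $t>n_0$ is not probing, then $|a_tb_t|\le\kappa^4\beta W_t$.

(d) For $t>n_0$, given everything up to the pull, $a_t\varepsilon_t/\mu'(z_t)$ has variance at most $8\beta^2\gamma\omega_t+\kappa^2W_t/\beta$.

**Lemma 6.** Suppose $\hat\theta$ is $\delta$-accurate. With probability at least $1-CT^2e^{-\ell}$, the following hold.

(a) $\sum_{t\le m}W_t\lesssim m\ell^2\delta+D\ell$ for all $m\le n_0+T$.

(b) $n\lesssim n_0+C_2\ell^5d^2\beta^2\sigma_*^2/\delta^2$.

(c) If $n\le T$, the next estimate is $(\delta/2)$-accurate.

**Theorem 1.** Under Assumptions 1 and 2, for every distribution of arm sets, Algorithm 1 satisfies
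$$R(T)\le C\Big(\sigma_*\,d\sqrt T\,\log^{9/2}T+\kappa^{16}d^5\log^{21}T\Big)$$
with probability at least $1-1/T$, and also in expectation. Here $C$ is a universal constant.

**Remark 2.** Fix $\kappa$ and ignore logarithms. The bound $d^{5/2}\sqrt T$ of Ding et al. is smaller than $T$ only when $T\gg d^5$. Throughout that range our bound $d\sqrt T+d^5$ is of smaller order. Neither $\kappa$ nor $S$ multiplies $\sqrt T$, and for noiseless rewards ($\gamma=0$) the regret is polylogarithmic in $T$. We have not optimized the exponents of $\kappa$ and $\log T$.

A standard hypercube argument shows that the leading term is necessary even under the diversity assumption.

**Proposition 1.** Consider logistic bandit with $d\ge2$. Let $z_0\in\mathbb R$ and $T\ge d^2/\mu'(z_0)$. There is a distribution of finite arm sets with the following two properties.

- Every policy has $\mathbb E[X_tX_t^\top]\succeq I_d/(4d)$.
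- Every algorithm has $\mathbb ER(T)\ge c\,\sigma_*d\sqrt T$ for some $\theta^*$ with $\|\theta^*\|\le\sqrt2|z_0|+1$ and $\mu'(z_0)/e\le\sigma_*^2\le e\mu'(z_0)$.

## 6 COMPUTATIONAL COST

Algorithm 1 stores a constant number of vectors and scalars. Its two calls to $\mathrm{Select}_t$ share the query at $\hat\theta$. A round therefore uses nine oracle calls, and $O(d)$ further real operations and scalar random draws. Table 1 compares the costs for $K$ arms. We report no experiments.

*Table 1: Leading regret terms, without logarithms. A dagger marks a bound that also grows with the inverse of the smallest slope of $\mu$. The costs of SGD-TS exclude its initial likelihood fit.*

| Algorithm | Regret | Time per round | Memory | Needs diversity |
|---|---|---|---|---|
| GLOC (Jun et al., 2017) | $d\sqrt T$ † | at least $d^2$ | $O(d^2)$ | no |
| GLB-OMD (Zhang et al., 2025) | $\sigma_*d\sqrt T$ | $O(d^3+Kd^2)$ | $O(d^2)$ | no |
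| SGD-TS (Ding et al., 2021) | $d^{5/2}\sqrt T$ † | $O(Kd)$ | $O(d)$ | yes |
| **SGD-BPS (this work)** | $\sigma_*d\sqrt T$ | $O(Kd)$ | $O(d)$ | no |

## 7 CONCLUSION AND FUTURE WORK

With IID arm sets and a smooth link, the optimal leading term of GLB regret can be attained up to logarithms without a covariance matrix or diverse contexts. A single particle, driven by the observed arm sets, supplies both the exploration and the estimator.

**Future work.** The lower-order term is far larger than that of matrix-based methods, and reducing it is the main step toward a practical algorithm. It would also be useful to weaken the smoothness condition on the link.

## 8 SUPPLEMENTARY MATERIAL

We often use the fact that a convex function $k$ with $k(0)=0$ satisfies $k(\lambda y)\le\lambda k(y)$ for $\lambda\in[0,1]$.

### 8.1 Proof of Lemma 1

Up to an additive constant, $u$ is the Gaussian smoothing of an even convex 1-Lipschitz function. So $u$ is even and convex, $u(0)=0$, $\nabla u(0)=0$, $\|\nabla u\|\le1$, and all higher derivatives are bounded. Gaussian integration by parts and Jensen's inequality give, respectively,
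$$0\preceq\nabla^2u\preceq I_d,\qquad u(x)\ge f(\epsilon x)/\epsilon-\sqrt d. \tag{8}$$
Since $\mathbb Es^2<\infty$, the function $U$ is $C^3$ with bounded gradient and Hessian, and
$$\nabla Q(\xi)=\mathbb E\nabla u(s\xi),\qquad \nabla^2Q(\xi)=\mathbb E[s\nabla^2u(s\xi)].$$
Direct calculation gives
$$\|\xi\|^2=r^2+2\Lambda^2r,\qquad \nabla r=\frac\xi{\Lambda^2+r},\qquad \|\nabla r\|^2\le\min\Big\{1,\frac{2r}{\Lambda^2}\Big\},\qquad \nabla^2r\succeq\frac{\Lambda^4I_d}{(\Lambda^2+r)^3}. \tag{9}$$

**(a)** We have $\int e^{-U(\xi)/2}d\xi\le\int e^{-U(\xi/2)}d\xi=2^d\int e^{-U}$. This is the first claim, and it implies $\mathbb E_\pi U^3\lesssim d^3$.

The Brascamp–Lieb inequality states that $\operatorname{Var}_\pi\psi\le\mathbb E_\pi\nabla\psi^\top(\nabla^2U)^{-1}\nabla\psi$. By (9), every 1-Lipschitz $\psi$ therefore has
$$\operatorname{Var}_\pi\psi\le\Lambda^{-4}\,\mathbb E_\pi(\Lambda^2+U)^3\lesssim\Lambda^2 .$$
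By Milman (2009), the Poincaré constant of a log-concave law is at most a universal multiple of the largest variance of a 1-Lipschitz function. This proves (a).

**(b)** The ratio $u(s\xi)/s$ is nondecreasing in $s$, and $\mathbb P(s\ge1/2)\ge c/\ell$. Hence $u(\xi/2)\lesssim\ell Q(\xi)$.

The first term of $N(y)$ is at most $1+f(y)/\delta$. At $y=\epsilon\xi/2$, by (8), it is therefore at most $2+C\ell Q(\xi)/d$. For the second term, (9) gives
$$\frac{\epsilon\|\xi\|}D=\frac{\|\xi\|}{\sqrt d\,\Lambda}\lesssim1+\frac rd .$$
Thus $\epsilon N(\xi)\lesssim1+\ell U(\xi)/d$, which gives both claims.

**(c)** For $\lambda\ge1$ we have $w(s/\lambda)\le\lambda^{\ell+1}w(s)$. A change of variable gives
$$Q(\lambda\xi)=\int w(s/\lambda)\frac{u(s\xi)}s\,ds\le\lambda^{\ell+1}Q(\xi).$$
Differentiating at $\lambda=1$, we get
$$\xi^\top\nabla Q(\xi)\le(\ell+1)Q(\xi)\lesssim d\ell^2\qquad\text{on }\mathcal G. \tag{10}$$
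Write $\xi=\xi_t$. We have $\xi^\top\nabla u(s\xi)\ge0$ and $\mathbb E[s\mathbf 1_{s>e}]\le e^{-\ell}$, so
$$\mathbb E_t[g_t^\top y_t]\le\epsilon\big(\sqrt d+\mathbb E[s\,\xi^\top\nabla u(s\xi)]\big)\le\epsilon\big(\sqrt d+e\,\xi^\top\nabla Q(\xi)+e^{-\ell}\|\xi\|\big).$$
On $\mathcal G$, (9) gives $\|\xi\|\lesssim\Lambda\sqrt{d\ell}$, and $\Lambda\le e^\ell$. So the right side is at most $C\epsilon d\ell^2=C\ell^2\delta$. The bound on $\nabla r$ follows from (9).

**(d)** Let $k(x)=f_t(\epsilon x)/\epsilon$ and $\bar g=F_t-\nabla r(\xi)$. Since $\nabla k$ is odd,
$$\bar g=\tfrac12\big[\nabla k(\zeta+s\xi)-\nabla k(\zeta-s\xi)\big].$$
Write $H_\lambda=\nabla^2u(\lambda\xi)$, so that $H_{-\lambda}=H_\lambda$. If $k$ is smooth, then $\bar g=\frac12\int_{-s}^s\nabla^2k(\zeta+\lambda\xi)\xi\,d\lambda$. Apply Cauchy–Schwarz to the positive semidefinite form $\nabla^2k$, and then to the expectation over $\mathcal A_t$ and $\zeta$. This gives
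$$\mathbb E_t\big[|\bar g^\top x|\,\big|\,s\big]\le\int_0^s\|\xi\|_{H_\lambda}\|x\|_{H_\lambda}\,d\lambda .$$
For general $k$, convolve it with a Gaussian whose variance tends to zero. The gradients converge boundedly at points of differentiability, and the Hessians of the correspondingly smoothed $u$ converge boundedly. So the inequality still holds.

Let $\bar w(\lambda)=\mathbb P(s>\lambda)$. Averaging over $s$ and applying Cauchy–Schwarz again,
$$\big(\mathbb E_t|\bar g^\top x|\big)^2\le\int_0^\infty\bar w(\lambda)\|\xi\|^2_{H_\lambda}d\lambda\ \int_0^\infty\bar w(\lambda)\|x\|^2_{H_\lambda}d\lambda .$$
The first integral equals $\mathbb E[\xi^\top\nabla u(s\xi)]=\xi^\top\nabla Q(\xi)$, which is bounded in (10).

By (3), $\bar w(\lambda)\le2\ell\lambda w(\lambda)$ for $\lambda\ge e^{-\ell}$. Using $H_\lambda\preceq I_d$ for smaller $\lambda$, the second integral is at most
$$2\ell\,x^\top\nabla^2Q(\xi)x+e^{-\ell}\|x\|^2 .$$
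Finally, $e^{-\ell}\le\Lambda^{-2}$, $\nabla^2Q\preceq\nabla^2U$, and $(\nabla r^\top x)^2\lesssim d\ell\|x\|^2/\Lambda^2$ by (c). ∎

### 8.2 Proof of Lemma 2

In this proof, norms and inner products of functions are those of $L^2(\nu)$, and $\nabla$ acts on $\xi$. Let $\Pi$ denote averaging over $v$. For a function $\varphi$, write $\varphi_0=\Pi\varphi$ and $\varphi_\perp=\varphi-\varphi_0$.

Let $\mathbb E_F$ be expectation over the force of the ideal chain at $\xi$. The law of the force does not depend on $v$, and its mean is $\nabla U(\xi)$. Define
$$J\psi=\psi+\eta\,\mathbb E_F\big[(F^\top v)_+\big(\psi(\xi,v^F)-\psi(\xi,v)\big)\big],\qquad \mathcal R\psi=\mathbb E\,\psi(\xi+\eta Ev,v).$$
With $M=J\mathcal R$ and $q=1/\Lambda\le1/8$, we have $P=\frac12M+q\Pi+(\frac12-q)I$.

**Step 1: invariance.** Let $\psi$ and $\nabla\psi$ be bounded and continuous. Integration by parts in the variable $E$ gives
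$$\mathcal R(\psi-\eta v^\top\nabla\psi)=\psi. \tag{11}$$
The map $v\mapsto v^F$ preserves the uniform law and changes the sign of $F^\top v$. Hence
$$\nu(J\psi-\psi)=-\eta\,\nu\big((\nabla U^\top v)\psi\big)=-\eta\,\nu(v^\top\nabla\psi).$$
Now take $\psi=\mathcal R\varphi$, with $\varphi$ in the same class. Since $\mathcal R$ commutes with $v^\top\nabla$, (11) gives $\psi-\eta v^\top\nabla\psi=\varphi$. Therefore $\nu(M\varphi)=\nu(J\psi)=\nu(\varphi)$. So $M$ and $P$ preserve $\nu$, and they are contractions on $L^2(\nu)$.

**Step 2: dissipation.** Fix $\varphi$ with mean zero, and let $M^*,P^*$ denote adjoints. Set
$$\varsigma=M^*\varphi-\varphi,\qquad \varphi'=P^*\varphi=\varphi+\tfrac12\varsigma-q\varphi_\perp,\qquad m=\|\varphi_\perp\|+\|\varsigma\|.$$
A convex combination satisfies $\|\sum_i\lambda_ix_i\|^2=\sum_i\lambda_i\|x_i\|^2-\sum_{i<j}\lambda_i\lambda_j\|x_i-x_j\|^2$. Applying this to the three terms of $P^*\varphi$ gives
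$$\|\varphi'\|^2\le\|\varphi\|^2-q\|\varphi_\perp\|^2-\tfrac12(\tfrac12-q)\|\varsigma\|^2\le\|\varphi\|^2-\tfrac q2m^2. \tag{12}$$

**Step 3: an elliptic estimate.** Let $LG=\operatorname{tr}\nabla^2G-\nabla U^\top\nabla G$ on $L^2(\pi)$. Multiplication by $e^{-U/2}$ turns $L$ into the Laplacian plus a bounded potential. So $L$ is self-adjoint, with the compactly supported $C^3$ functions as a core. On this core, integration by parts gives Bochner's identity
$$\|LG\|^2=\mathbb E_\pi\|\nabla^2G\|_{HS}^2+\mathbb E_\pi\nabla G^\top\nabla^2U\,\nabla G .$$
This identity, and the identities for $G$ below, extend to the domain of $L$ by approximation in the graph norm.

For $\psi$ with mean zero, let $G_\psi$ be the mean-zero solution of $-LG_\psi=\psi_0$. It exists by Lemma 1(a). For $G=G_\varphi$, the Poincaré inequality and Bochner's identity give
$$\|\nabla G\|\lesssim\Lambda\|\varphi_0\|,\qquad \mathbb E_\pi\|\nabla^2G\|_{HS}^2+\mathbb E_\pi\nabla G^\top\nabla^2U\,\nabla G=\|\varphi_0\|^2. \tag{13}$$
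Define
$$\chi=2\,\mathbb E_F\Big[\frac{(F^\top v)_+^2}{\|F\|^2}\,F^\top\nabla G\Big],$$
with the integrand equal to zero when $F=0$. Then $J(v^\top\nabla G)=v^\top\nabla G-\eta\chi$. Since $v$ is symmetric and $\mathbb Evv^\top=I_d$,
$$\Pi(v^\top\nabla^2G\,v-\chi)=LG=-\varphi_0. \tag{14}$$
For a symmetric matrix $H$,
$$\mathbb E(v^\top Hv)^2=\tfrac d{d+2}\big((\operatorname{tr}H)^2+2\|H\|_{HS}^2\big)\le d\|H\|_{HS}^2 .$$
In particular $\mathbb E(x^\top v)^4\le3$ for unit $x$, so Minkowski's inequality gives $\|\chi\|^2\le12\,\mathbb E_\pi(\mathbb E_F|F^\top\nabla G|)^2$.

The part of this expectation on $\mathcal G$ is at most $Cd\ell^3\|\varphi_0\|^2$, by Lemma 1(d) and (13). Outside $\mathcal G$ we have $F^\top\nabla G=\nabla U^\top\nabla G=\operatorname{tr}\nabla^2G+\varphi_0$, which has norm at most $(\sqrt d+1)\|\varphi_0\|$. Therefore
$$\|v^\top\nabla^2G\,v\|+\|\chi\|\lesssim\sqrt{d\ell^3}\,\|\varphi_0\|. \tag{15}$$

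**Step 4: the corrector.** Let $\mathcal C(\varphi)=\langle\varphi,v^\top\nabla G_\varphi\rangle$. A function of the form $v^\top\nabla G$ has norm $\|\nabla G\|$ and is orthogonal to all functions of $\xi$. So $|\mathcal C(\varphi)|\lesssim\Lambda\|\varphi\|^2$. Since $G_{\varphi'}=G+\frac12G_\varsigma$,
$$\mathcal C(\varphi')-\mathcal C(\varphi)=\tfrac12\langle\varphi',v^\top\nabla G_\varsigma\rangle+\tfrac12\langle\varsigma,v^\top\nabla G\rangle-q\langle\varphi_\perp,v^\top\nabla G\rangle. \tag{16}$$
By (11), $M(\psi-\eta v^\top\nabla\psi)=J\psi$. Pairing this with $\varphi$ gives
$$\langle\varsigma,\psi\rangle=\eta\langle\varphi+\varsigma,v^\top\nabla\psi\rangle+\langle\varphi,J\psi-\psi\rangle. \tag{17}$$

For the first term of (16), take $\psi=G_\varsigma$ in (17). Here $J\psi=\psi$, so $\|\nabla G_\varsigma\|^2\le\eta m\|\nabla G_\varsigma\|$. Since $\|\varphi'_\perp\|\le m$, the first term is at most $\eta m^2/2$.

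For the second term, take $\psi=v^\top\nabla G$. By (14) and (15),
$$\langle\varsigma,v^\top\nabla G\rangle=-\eta\|\varphi_0\|^2+\eta\langle\varphi_\perp+\varsigma,v^\top\nabla^2G\,v\rangle-\eta\langle\varphi_\perp,\chi\rangle\le-\eta\|\varphi_0\|^2+C\eta\sqrt{d\ell^3}\,m\|\varphi_0\|.$$

The third term is at most $Cq\Lambda m\|\varphi_0\|=2C\eta\sqrt d\,m\|\varphi_0\|$. Young's inequality now gives a universal constant $C'$ with
$$\mathcal C(\varphi')-\mathcal C(\varphi)\le-\tfrac\eta4\|\varphi_0\|^2+C'\eta d\ell^3m^2. \tag{18}$$

**Step 5: contraction.** Define
$$\Phi(\varphi)=\|\varphi\|^2+\frac q{4C'\eta d\ell^3}\,\mathcal C(\varphi).$$
After enlarging $C'$ if needed, $\frac12\|\varphi\|^2\le\Phi(\varphi)\le\frac32\|\varphi\|^2$. By (12) and (18),
$$\Phi(\varphi')\le\Phi(\varphi)-\frac q4m^2-\frac q{16C'd\ell^3}\|\varphi_0\|^2\le\Big(1-\frac c{\Lambda d\ell^3}\Big)\Phi(\varphi).$$
Iterating $\tau=\lceil C\Lambda d\ell^4\rceil$ times proves the claim for $P^*$, and hence for $P$. ∎

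### 8.3 Proof of Lemma 3

We use two known results. In both, $N$ is any norm and $\zeta\sim\mathcal N(0,I_d)$.

- *Talagrand's comparison inequality* (Vershynin, 2018, Sections 8.5–8.6). Suppose $\mathbb P(|x^\top V'|>a)\le4e^{-a^2/4}$ for all $a>0$ and all $x$ with $\|x\|_\Sigma=1$. Then for $b\ge1$, we have $N(V')\le Cb\,\mathbb EN(\Sigma^{1/2}\zeta)$ with probability at least $1-2e^{-b^2}$.
- *Bizeul and Klartag (2025, Corollary 1.6).* If $\xi$ is a centered log-concave vector with covariance $\Sigma$, then $\mathbb EN(\Sigma^{1/2}\zeta)\le C\log(2d)\,\mathbb EN(\xi)$.

Let $a_0=8\sqrt{d+\ell}$. Chernoff's bound gives $\mathbb P(|x^\top V|>a)\le4e^{-a^2/4}$ for $a\le a_0$. The set $\{\|x\|_\Sigma=1\}$ has a $1/2$-net with at most $5^d$ points, so
$$\mathbb P(\|V\|_{\Sigma^{-1}}>a_0)\le4\cdot5^de^{-a_0^2/16}\le e^{-\ell}.$$
The vector $V'=V\mathbf 1\{\|V\|_{\Sigma^{-1}}\le a_0\}$ satisfies the tail bound for every $a$. Apply the two results with $b=\sqrt\ell$, and use Lemma 1(b) and $\log(2d)\le\ell$. ∎

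### 8.4 Proof of Lemma 4

**Reduction to the stationary ideal chain.** By Cauchy–Schwarz,
$$\sqrt{\Lambda^4+\|\xi\|^2}\ge\Lambda^2\sqrt{1-\Lambda^{-2}}+\|\xi\|/\Lambda,$$
so $U(\xi)\ge\|\xi\|/\Lambda-1$. Also $U\le2$ on the unit ball. The density of $(\xi_1,v_1)$ with respect to $\nu$ is therefore at most $e^3d!\,\Lambda^d\le e^{d\ell}$.

By invariance, the same bound holds at every step of the ideal chain. By Lemma 1(a), that chain is outside $\mathcal G$ at a given step with probability at most $e^{d\ell}2^de^{-3d\ell}\le e^{-\ell}$. The actual sampler does not use the rewards of the current epoch. It is a Markov chain that can be coupled to agree with the ideal chain up to the first exit from $\mathcal G$. This proves the first claim.

By (1) and Lemma 2,
$$n_0/\tau\ge c\,(C_2/C_1)\,d^2\ell^9. \tag{19}$$
In particular $n_0\ge2d\tau$. After $n_0$ steps, the ideal chain is therefore within total variation distance $e^{d\ell/2-2d\ell}\le e^{-\ell}$ of $\nu$. At a cost of $CTe^{-\ell}$ in probability, we may assume that $(\xi_t,v_t)_{t\in\mathcal I}$ is the stationary ideal chain. Then all these $\xi_t$ lie in $\mathcal G'$, except with probability $2Te^{-\ell}$.

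**A moment bound.** Let $\psi$ be a function of $\xi$ with $|\psi|\le1$, and let $H$ be multiplication by $e^{\psi/2}$. Lemma 2 gives $\|HP^\tau H\|\le\pi(e^\psi)+e^{1-\ell}$. For $m\le T$ indices spaced $\tau$ apart, it follows that
$$\mathbb Ee^{\sum\psi(\xi_t)}=\big\langle e^{\psi/2},(HP^\tau H)^{m-1}e^{\psi/2}\big\rangle\le\pi(e^\psi)^m(1+e^{2-\ell})^m\le2e^{m\pi(\psi)+m\pi(\psi^2)} .$$
Split $\mathcal I$ into its $\tau$ residue classes, each of size at most $2n/\tau$. Convexity of the exponential gives
$$\mathbb E\exp\Big(\frac1\tau\sum_{t\in\mathcal I}\big(\psi(\xi_t)-\pi(\psi)\big)\Big)\le2\exp\Big(\frac{2n}\tau\pi(\psi^2)\Big). \tag{20}$$

**The first bound in (5).** Let $\|x\|_\Sigma=1$ and $\psi=(x^\top\xi)^2\mathbf 1_{\mathcal G'}/B^2$. Then $\pi(\psi^2)\le\pi(\psi)\le B^{-2}$, and (20) gives
$$\mathbb P\Big(\sum_{t\in\mathcal I}(x^\top\xi_t)^2\mathbf 1_{\mathcal G'}(\xi_t)>4n\Big)\le2e^{-n/(\tau B^2)}\le9^{-d}e^{-\ell},$$
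where the last step uses (19). A union bound over a $1/4$-net with at most $9^d$ points gives the claim.

**The second bound in (5).** Let
$$V=\frac1{\bar\rho\sqrt{2n\tau}}\sum_{t\in\mathcal I}\big(\xi_t\rho(\xi_t)\mathbf 1_{\mathcal G'}(\xi_t)-\mathbb E_\pi[\xi\rho\mathbf 1_{\mathcal G'}]\big).$$
Apply (20) to $\psi=\lambda\sqrt{\tau/(2n)}\,(x^\top\xi)\rho\mathbf 1_{\mathcal G'}/\bar\rho$. This gives $\mathbb Ee^{\lambda x^\top V}\le2e^{\lambda^2}$ for $|\lambda|\le\sqrt{2n/\tau}/B$. By (19), this range contains the one required in Lemma 3, and that lemma finishes the proof. ∎

### 8.5 Proof of Lemma 5

Since $6\kappa\beta\le1/\kappa$, we have
$$\mu'(z)\le2\mu'(z')\qquad\text{for }z,z'\in[-S,S]\text{ with }|z-z'|\le6\beta. \tag{21}$$

**Proof of (7).** Let $\alpha=\phi_t^*(4h)$. Then $|x^\top h|\le(\Delta_t^*(x)+\alpha)/4$ for every arm $x$, and $\beta\omega_t^*\alpha\le f_t^*(4h)$. Consider the identity
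$$\Delta_t(x)=\max_{x'}\big[\Delta_t^*(x)-\Delta_t^*(x')+(x'-x)^\top h\big].$$
Bounding every term of the maximum gives $\Delta_t\le\frac54\Delta_t^*+\frac\alpha2$. Taking $x'=x_{t,*}$ gives $\Delta_t\ge\frac34\Delta_t^*-\frac\alpha2$. Hence
$$\Delta_t\le2\Delta_t^*+\alpha,\qquad \Delta_t^*\le2\Delta_t+\alpha. \tag{22}$$
It follows that $\phi_t^*(y)\le\frac12(\phi_t(2y)+\alpha)$ and $\phi_t(y)\le\frac12(\phi_t^*(2y)+\alpha)$.

If $p_t(h)\le2\beta$, then $\omega_t$ and $\omega_t^*$ are within a factor 2 of each other by (21). This proves (7) for the first entry of the maximum in (2). The second entry is common to $f_t$ and $f_t^*$.

If $p_t(h)>2\beta$, then
$$f_t^*(4h)\ge f_t^*(h)\ge p_t(h)/2>\beta. \tag{23}$$
Both $f_t(y)$ and $f_t^*(y)$ lie between $p_t(y)-\beta$ and $p_t(y)$, so (7) holds in this case too.

**(a)** Since $g_t$ is a subgradient at $y_t$ of the even nonnegative function $f_t$,
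$$|g_t^\top h|\le f_t(h)+g_t^\top y_t\le2f_t^*(4h)+g_t^\top y_t,$$
where the last step uses (7). Also $|g_t^\top h|\le D$. This gives the first claim. In a probing round, $g_t^\top y_t=p_t(y_t)>\beta$. The other irregular rounds are covered by (23).

**(b)** The regret of a round is at most 1. By (a), it suffices to treat regular rounds with $W_t<D$. In such a round $p_t(y_t)-\beta\le p_t(y_t)/2$, so $p_t(y_t)\le2\beta$. Since $\phi_t\ge0$,
$$\Delta_t(X_t)\le|X_t^\top y_t|\le2\beta,\qquad \Delta_t^*(X_t)\le\Delta_t(X_t)+2p_t(h)\le6\beta. \tag{24}$$
By (21) and (22), the regret is at most
$$2\omega_t^*\Delta_t^*(X_t)\le8\omega_t|X_t^\top y_t|+2\omega_t^*\alpha\le8W_t/\beta .$$

**(c)** Here $|z_t-X_t^\top\theta^*|\le\min\{|X_t^\top h|,\kappa\}$ and $|a_t|\le\beta\kappa$. In a regular round, (6) and (a) give
$$|a_tb_t|\le\kappa^2\beta|g_t^\top h|\le2\kappa^2\beta W_t\le\kappa^4\beta W_t .$$
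Otherwise, (6) and (23) give $|a_tb_t|\le\frac12\kappa^4\beta p_t(h)\le\kappa^4\beta f_t^*(h)\le\kappa^4\beta W_t$.

**(d)** In a regular round, (24) shows that $z_t$ and $X_t^\top\theta^*$ are both within $4\beta$ of $\operatorname{clip}(\max_xx^\top\hat\theta)$. By (21), $|a_t|/\mu'(z_t)\le2\beta$, and the variance of $\varepsilon_t$ is at most $2\gamma\omega_t$. In any other round, use $|a_t\varepsilon_t/\mu'(z_t)|\le\kappa$ and $W_t\ge\beta$. ∎

### 8.6 Proof of Lemma 6

Accuracy gives $f^*(4h)\le\delta/4$. With Lemma 1(c), this yields
$$\mathbb E_tW_t\lesssim\ell^2\delta\qquad\text{when }\xi_t\in\mathcal G. \tag{25}$$

**(a)** Since $W_t\in[0,D]$, the process $\exp\big(\sum_{t\le m}(W_t-2\mathbb E_tW_t)/D\big)$ is a supermartingale. By Ville's inequality, it never exceeds $e^\ell$, except with probability $e^{-\ell}$. Combine this with (25) and the first claim of Lemma 4.

**(b)** Let $\bar\omega=\mathbb E\omega_t$. The $\omega_t$ are IID in $[1/\kappa,\kappa]$, and $n_0\ge2\kappa^4\ell$. Hoeffding's inequality gives
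$$\bar\omega/2\le\hat\omega\le2\bar\omega, \tag{26}$$
except with probability $2e^{-\ell}$. By (23) and Markov's inequality, $\mathbb P(p_t(h)>2\beta)\le\delta/\beta$. With (21), this gives $\gamma\bar\omega\le2\sigma_*^2+\kappa^2\delta/\beta$. The second term contributes at most $Cn_0$ to (4), which proves (b).

**(c)** By (26) and a union bound, it suffices to treat each fixed integer $n\le T$ with
$$n\ge n_0+C_2\ell^5d^2\beta^2\gamma\bar\omega/(2\delta^2), \tag{27}$$
allowing failure probability $CTe^{-\ell}$. Let $h'$ be the error of the resulting estimate, and define
$$\rho(\xi)=\nabla Q(\xi)^\top h+\nabla r(\xi)^\top\hat\theta,\qquad M_t=(\nabla Q(\xi_t)-g_t)^\top h+\frac{a_t\varepsilon_t}{\mu'(z_t)} .$$
Then $\mathbb E_tM_t=0$. By (6),
$$h'=h+\frac1n\sum_{t\in\mathcal I}\xi_t\big[-\rho(\xi_t)+M_t+a_tb_t\big].$$
We also have $\rho=\nabla U^\top h+\nabla r^\top\theta^*$, and integration by parts gives $\mathbb E_\pi[\xi\nabla U^\top]=I_d$. Therefore $h'=-e_1-e_2+e_3+e_4$, where
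$$e_1=\mathbb E_\pi[\xi\,\nabla r^\top\theta^*],\qquad e_2=\frac1n\sum_{t\in\mathcal I}\xi_t\rho(\xi_t)-\mathbb E_\pi[\xi\rho],$$
$$e_3=\frac1n\sum_{t\in\mathcal I}\xi_tM_t,\qquad e_4=\frac1n\sum_{t\in\mathcal I}\xi_ta_tb_t .$$
We bound the four terms in turn.

*Regularization.* By (9), $|\nabla r^\top\theta^*|\le|\xi^\top\theta^*|/\Lambda^2$. By Lemma 1(a), $\mathbb E_\pi(\xi^\top\theta^*)^2\lesssim\Lambda^2\kappa^2$. Cauchy–Schwarz and Lemma 1(b) give
$$N(e_1)\lesssim\frac{\ell\kappa}{\epsilon\Lambda}=\frac1{C_1}.$$

*Sampling.* We have $\|\hat\theta\|\le2D$, so $|\rho|\le3D$ everywhere. On $\mathcal G$, Lemma 5(a), (25) and Lemma 1(c) give
$$|\rho|\lesssim\ell^2\delta+D\sqrt{d\ell}/\Lambda\lesssim\ell^2\delta .$$
Apply Lemma 4, and bound the part of $\mathbb E_\pi[\xi\rho]$ outside $\mathcal G'$ by Cauchy–Schwarz. This gives
$$N(e_2)\lesssim d\ell^{9/2}\sqrt{\tau/n}+\frac{\ell D}\epsilon e^{-\ell/2}\lesssim\sqrt{C_1/C_2}.$$
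The last step uses (19) and $e^{-\ell/2}\le1/T\le2/n_0$.

*Noise.* We have $|M_t|\le3D$. Suppose $\xi_t\in\mathcal G$. Lemma 5(a) gives $(g_t^\top h)^2\le2DW_t\le2W_t/\beta$. Together with Lemma 5(d) and (25), this shows that
$$\mathbb E_tM_t^2\le\bar\sigma^2:=C\big(\beta^2\gamma\bar\omega+\kappa^2\ell^2\delta/\beta\big).$$
Let $\xi_t'=\xi_t\mathbf 1_{\mathcal G'}(\xi_t)$. A centered variable $X$ with $|X|\le1$ satisfies $\mathbb Ee^X\le e^{\mathbb EX^2}$. So for $\|x\|_\Sigma=1$ and $|\lambda'|\le1/(3DB)$,
$$\mathbb E\exp\Big(\lambda'\sum_{t\in\mathcal I}x^\top\xi_t'M_t-\lambda'^2\bar\sigma^2\sum_{t\in\mathcal I}(x^\top\xi_t')^2\Big)\le1 .$$
Define
$$V=\frac{\mathbf 1\{\sum_{t\in\mathcal I}\xi_t'\xi_t'^\top\preceq8n\Sigma\}}{\bar\sigma\sqrt{8n}}\sum_{t\in\mathcal I}\xi_t'M_t .$$
Then $\mathbb Ee^{\lambda x^\top V}\le1+e^{\lambda^2}$ for $|\lambda|\le\bar\sigma\sqrt{8n}/(3DB)$. This range contains the one required in Lemma 3, because
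$$n\bar\sigma^2\ge n_0\delta D\ge C_2\kappa^{12}d^4\ell^{14}D,\qquad D^2B^2(d+\ell)\lesssim C_1\kappa d^{5/2}\ell^4D .$$
Lemmas 3 and 4, followed by (27), give
$$N(e_3)^2\lesssim\frac{d^2\ell^5\bar\sigma^2}{\delta^2n}\lesssim\frac1{C_2}+\frac{C_1\kappa^6d^3\ell^{11}}{\delta n_0}\lesssim\frac{C_1}{C_2}.$$

*Linearization.* Part (a) gives $\sum_{t\in\mathcal I}W_t\lesssim n\ell^2\delta$. By Lemma 5(c), the non-probing rounds contribute at most $C\kappa^4\beta n\ell^2\delta$ to $\sum_{t\in\mathcal I}|a_tb_t|$. By Lemma 5(a), there are at most $Cn\ell^2\delta/\beta$ probing rounds in $\mathcal I$.

Consider the first $m$ probing rounds after round $n_0$, and write $z_t^*=X_t^\top\theta^*$. The SGD gradients have norm at most 1, the step sizes are $S/\sqrt i$, and the domain has diameter $2S$. The usual telescoping bound for projected online gradient descent gives
$$\sum(\mu(z_t)-Y_t)(z_t-z_t^*)\le3S\sqrt m .$$
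By Azuma's inequality, $\sum\varepsilon_t(z_t-z_t^*)\le2S\sqrt{2m\ell}$ for all $m\le T$, except with probability $Te^{-\ell}$. Adding the two bounds and using $\mu'\ge1/\kappa$, we get
$$\sum(z_t-z_t^*)^2\lesssim\kappa^2\sqrt{m\ell}.$$
By (6), these rounds contribute at most $C\kappa^4\sqrt{m\ell}$ to $\sum|a_tb_t|$. Lemma 1(b) now gives
$$N(e_4)\lesssim\frac{d\ell^2}\delta\Big(\kappa^4\beta\ell^2\delta+\kappa^4\sqrt{\frac{\ell^3\delta}{\beta n}}\Big)=\frac1{C_1}+\sqrt{\frac{C_1\kappa^{12}d^3\ell^{11}}{\delta n}}\le\frac1{C_1}+\sqrt{\frac{C_1}{C_2}}.$$

*Conclusion.* We have shown that $N(h')\lesssim1/C_1+\sqrt{C_1/C_2}$. Choose $C_1$ and then $C_2$ so that $N(h')\le1/200$. Then $\|h'\|\le D$ and $f(128h')\le\delta$, so $f(32h')\le\delta/4$. Averaging (7) over a fresh arm set gives
$$f^*(16h')\le f(32h')+f^*(4h)\le\delta/2 .\qquad∎$$

### 8.7 Proof of Theorem 1

Constants now absorb $C_1$ and $C_2$. If the first epoch has $n_0>2T$, the theorem follows from $R(T)\le T$. Otherwise every epoch that starts by round $T$ has $n_0\le2T$, because the previous epoch was completed and $n_0$ at most doubles. In this case there are $O(\ell)$ epochs, and $T\ge C_2/32$.

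The initial estimate is $16\kappa$-accurate, because $f^*$ is 1-Lipschitz and $\|\theta^*\|\le\kappa\le D$. By induction and a union bound, the conclusions of Lemma 6 hold in every epoch, except with probability $C\ell T^2e^{-\ell}\le1/T$.

On this event, consider an epoch with accuracy $\delta$ in which $m\le T$ rounds are played. By Lemmas 5(b) and 6(a), its regret is at most $C(m\ell^2\delta+D\ell)/\beta$. By Lemma 6(b) and $D\le n_0\delta$, this is at most a constant times
$$\frac{\ell^2n_0\delta}\beta+\ell^2\min\Big\{\frac\delta\beta\,T,\ \frac\beta\delta\,\ell^5d^2\sigma_*^2\Big\}.$$
The first term is $O(\kappa^{16}d^5\ell^{20})$, and it sums to $O(\kappa^{16}d^5\ell^{21})$ over the epochs.

Since $\delta$ halves in each epoch, the minima split into two geometric series. Each series is at most twice the geometric mean of the two entries, which is $\ell^{5/2}d\sigma_*\sqrt T$. This proves the high-probability bound. The bound in expectation follows because $R(T)\le T$. ∎

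### 8.8 Proof of Proposition 1

Let $p=d-1$ and $m_0=\mu'(z_0)$. Every arm has the form $(1,x)/\sqrt2$ with $x\in\mathbb R^p$. With probability $1/2$, all $x\in\{\pm p^{-1/2}\}^p$ are available. Otherwise there is a single arm, whose $x$ is a uniformly random signed coordinate vector. This arm can be repeated if a fixed number of arms is required. The rounds of the second kind alone give $\mathbb E[X_tX_t^\top]\succeq I_d/(4d)$.

Let $\theta^*=(\sqrt2z_0,\vartheta)$, where $\vartheta\in\{\pm a\}^p$ and $a^2=p/(2em_0T)$. Then $\|\vartheta\|\le1$, so every arm has $x^\top\theta^*\in[z_0-1,z_0+1]$. Since $|\mu''|\le\mu'$, the slope on this interval lies in $[m_0/e,em_0]$. The same then holds for $\sigma_*^2$.

For every algorithm, each of the last $p$ coordinates of $X_t$ has second moment $1/(2p)$. Consider two parameters that differ only in the sign of $\vartheta_i$. The Kullback–Leibler divergence between the laws of their histories is at most
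$$T\cdot\frac{em_0}2\cdot\frac{4a^2}{2p}=\frac12 .$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Average over a uniformly random $\vartheta$. In each round of the first kind, each of the $p$ coordinates of the pulled arm then has the wrong sign with probability at least $1/4$. Each wrong sign adds at least $(m_0/e)\cdot2a/\sqrt{2p}$ to the regret. Hence the average of $\mathbb ER(T)$ over $\vartheta$ is at least
$$\frac T2\cdot\frac p4\cdot\frac{m_0}e\cdot\frac{2a}{\sqrt{2p}}\ge c\,d\sqrt{m_0T}.\qquad∎$$
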